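# Stochastic Optimization with Euclidean Smoothness and General-Norm Strong Convexity: The Optimal Noise Exponent Is (√5 − 1)/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic first-order minimization of a function that is $L$-smooth in the Euclidean norm and $\mu$-strongly convex in a second norm that dominates it. The gradient noise has variance at most $\sigma^2$ in the dual of the second norm. If the curvature of the objective is known, mirror descent reaches accuracy $\epsilon$ with $O(\sigma^2/(\mu\epsilon))$ stochastic gradients. Without that knowledge, the existing accelerated bounds lose a factor $\kappa=L/\mu$. We show that for small $\epsilon$, in the worst case over norms and dimensions, the optimal loss is $\kappa^{(\sqrt5-1)/2}$ up to powers of $\log\kappa$. The upper bound comes from a hybrid explicit–implicit scheme that performs its implicit step by calling itself. The lower bound holds for all randomized methods, already in the spectral norm and in polynomial dimension.

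## 1 INTRODUCTION

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. We are interested in the problem

$$\min_{x\in\mathcal X}f(x),\tag{1.1}$$

where $f$ is accessible only through unbiased stochastic gradients $G(x)$. Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|\ge|\cdot|$ another norm, and $D_f$ the Bregman divergence of $f$. We assume

$$\frac\mu2\|x-y\|^2\le D_f(x,y)\le\frac L2|x-y|^2,\qquad \mathbb E\|G(x)-\nabla f(x)\|_*^2\le\sigma^2,\tag{1.2}$$

and write $\kappa=L/\mu$ and $\nu=\sigma^2/\mu$.

The choice of $\|\cdot\|$ lets us measure the noise against the curvature. Suppose $f$ is twice continuously differentiable with $\mu I\preceq\nabla^2f\preceq LI$. With $\|g\|_*^2=\mu\sup_yg^\top\nabla^2f(y)^{-1}g$, condition (1.2) holds for

$$\nu=\sup_x\,\mathbb E\sup_y\ \xi(x)^\top\nabla^2f(y)^{-1}\xi(x),\qquad \xi=G-\nabla f.$$

This is a uniform version of the trace $\operatorname{tr}(H^{-1}\Sigma)$, formed from the Hessian and noise covariance at the optimum, which governs the asymptotic error of averaged SGD (Polyak and Juditsky, 1992).

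The same trace appears in continuous time. Xu, Wang and Gu (2018a) model accelerated stochastic mirror descent with mirror map $h$ by a stochastic differential equation. Noise enters their Lyapunov analysis only through an Itô term proportional to $\operatorname{tr}(\nabla^2h^*\,\Sigma)$. If $h$ has the same Hessian as $f$, this term is at most $\nu$, and $O(\nu/\epsilon)$ gradients suffice (Remark 3.4).

That mirror map is unknown. The three-sequence algorithm of Xu, Wang and Gu follows Ghadimi and Lan (2012) in assuming a known $h$ whose divergence is bounded above and below by multiples of the squared norm. Under (1.2) the ratio of the two multiples can be of order $\kappa$. For initial gap $\Delta$, multistage accelerated stochastic approximation (AC-SA; Ghadimi and Lan, 2013) with the Euclidean mirror map needs

$$O\Big(\sqrt\kappa\,\log\frac\Delta\epsilon+\kappa\,\frac\nu\epsilon\Big)\tag{1.3}$$

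gradients. To our knowledge, no smaller noise term has been published that holds for all norms. The classical lower bound is $\Omega(\nu/\epsilon)$. This paper determines how much of the factor $\kappa$ is necessary.

**Our Contributions:** Let $\alpha=(\sqrt5-1)/2\approx0.618$.

- We give an algorithm that, under (1.2), reaches expected error $\epsilon$ with
$$O\Big(\kappa^{0.81}\log\frac\Delta\epsilon+\kappa^{\alpha}\log^4(2\kappa)\,\frac\nu\epsilon\Big)$$
stochastic gradients (Theorem 4.2). It uses only Euclidean projections and does not need to know $\|\cdot\|$.
- For large $\kappa$ and $\epsilon\le\min\{\Delta,\nu\}/(8\kappa)$, we show that every randomized method needs $\Omega(\kappa^\alpha\nu/(\epsilon\log^{10}\kappa))$ stochastic gradients (Theorem 5.1). The norm is a multiple of the spectral norm on sufficiently large matrices and is known to the method.

Hence, for large $T$, the worst-case optimal error after $T$ gradients is $\kappa^{\alpha}\nu/T$ up to powers of $\log\kappa$. Both bounds concern noise of finite variance, with each sample used at one point.

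Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the algorithm, Section 5 the lower bound, and Section 6 concludes. The appendices contain the proofs for Section 5.

**Notation** We write $\delta(x)=f(x)-f(x^*)$, where $x^*$ solves (1.1), and $t_+=\max\{t,0\}$. The letter $C$ denotes positive absolute constants that may change from line to line. For matrices, $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ are the Frobenius, spectral and nuclear norms. If $F$ has a locally Lipschitz gradient, $F''(h)$ stands for $h^\top\nabla^2F\,h$. Bounds on it are meant almost everywhere, and are equivalent to the same bounds on $2D_F(x+h,x)$. We use the identities

$$\alpha+\alpha^2=1,\qquad \alpha^3+2\alpha^2=1,\qquad 1+\alpha^3=2\alpha.\tag{1.4}$$

## 2 RELATED WORK

Accelerated stochastic approximation is due to Lan (2012), and its strongly convex theory to Ghadimi and Lan (2012, 2013). When $\|\cdot\|$ is Euclidean, their noise term $\sigma^2/(\mu\epsilon)$ is optimal (Nemirovski and Yudin, 1983; Agarwal et al., 2012).

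Non-Euclidean results usually assume that the source of curvature is known. It may be a reference function (Xu, Wang and Gu, 2018b; Hanzely and Richtárik, 2018) or an explicit regularizer (Diakonikolas and Guzmán, 2021; d'Aspremont et al., 2022). Loginov et al. (2026) study the deterministic complexity of Euclidean smoothness combined with $\ell_p$ strong convexity.

Finite-sample versions of the Polyak–Juditsky rate are known under further structure, such as a slowly varying Hessian and smooth sample losses that can be evaluated at several points (Frostig et al., 2015; Li et al., 2022). We assume neither. Our lower bound shows that without further assumptions the rate $\nu/T$ cannot hold uniformly.

We borrow several techniques. Replacing the proximal step of an accelerated method by an inner procedure with two outputs is the idea of gradient sliding (Lan, 2016). Bounding a noise term by the smooth conjugate of a strongly convex function appears in Kakade et al. (2008). Chain-like hard functions go back to Nemirovski and Yudin (1983), and our gates are relatives of the smoothed staggered maxima of Guzmán and Nemirovski (2015). Hiding a gradient component behind a rare event is the method of Arjevani et al. (2023). The new ingredients are the two recursions, one in the algorithm and one in the hard function, which lead to the same exponent.

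## 3 PRELIMINARIES

### 3.1 Oracle Model

A method with budget $T$ makes at most $T$ queries and then outputs a point of $\mathcal X$. Each query, and the output, may be any measurable function of the earlier answers and of independent randomness. The answer $G(x)$ to a query $x$ is generated with fresh randomness. The method is given $\mu,L,\sigma,\Delta,\epsilon$ and a starting point in $\mathcal X$ with gap at most $\Delta$.

### 3.2 Assumptions and Propositions

Recall that $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Assumption 3.1.** *The norm satisfies $|x|\le\|x\|$, and $\frac\mu2\|x-y\|^2\le D_f(x,y)\le\frac L2|x-y|^2$ for all $x,y\in\mathbb R^d$.*

**Assumption 3.2.** *For every $x$, $\mathbb E\,G(x)=\nabla f(x)$ and $\mathbb E\|G(x)-\nabla f(x)\|_*^2\le\sigma^2$.*

Assumption 3.1 forces $\|x\|\le\sqrt\kappa|x|$, and so $|g|\le\sqrt\kappa\|g\|_*$. The Euclidean variance of $G$ is therefore at most $\kappa\sigma^2=L\nu$, which explains (1.3). The next fact gives a better way to pay for noise.

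**Proposition 3.3.** *Under Assumption 3.1, let $\Psi(u)=\max_{x\in\mathcal X}\{\langle u,x-x^*\rangle-\delta(x)\}$. Let $\bar\xi$ be the average of $B$ independent centered vectors with $\mathbb E\|\xi_i\|_*^2\le\sigma^2$. Then $\mathbb E\,\Psi(t\bar\xi)\le t^2\nu/(2B)$ for every $t\in\mathbb R$.*

*Proof.* If $x_u$ attains the maximum at $u$, strong convexity gives
$$\Psi(u+v)\le\Psi(u)+\langle v,x_u-x^*\rangle+\|v\|_*^2/(2\mu).$$
Start from $\Psi(0)=0$ and add the vectors $t\xi_i/B$ one at a time. The linear terms have mean zero. □

**Remark 3.4.** Suppose $\mathcal X=\mathbb R^d$ and $f-h$ is linear for a known $h$. After $T$ steps of mirror descent with mirror map $h$ and step sizes $1,1/2,1/3,\dots$, the iterate $x$ satisfies $\nabla f(x)=-\bar\xi$, where $\bar\xi$ is the average noise. By convexity, $\delta(x)\le\Psi(2\nabla f(x))$. The proof above also applies to martingale differences, so $\mathbb E\,\delta(x)\le2\nu/T$.

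## 4 THE PROPOSED ALGORITHM

### 4.1 A Recursive Hybrid Discretization

An explicit accelerated step minimizes a noisy linear model plus a Euclidean proximity term. Suppose we add a small multiple $cf$ of the true objective, so that the step becomes partly implicit. By Proposition 3.3, this extra term absorbs the noise at a price that depends on $\nu$ alone.

The implicit step is again a stochastic problem involving $f$. It is better conditioned than the original, and because $c$ is small it needs little accuracy. We solve it by the same method.

In Algorithm 1, $\Pi_{\mathcal X}$ is the Euclidean projection.

**Algorithm 1** $\mathrm{Step}(y,g,K,\epsilon)$

> **Input:** anchor $y\in\mathcal X$, linear term $g$, parameter $K\ge1$, tolerance $\epsilon>0$.
>
> 1. Set $\lambda=L/K$, $k=\lceil4\sqrt K\rceil$, $a_i=\frac{2i}{k(k+1)}$, $A_i=\sum_{j\le i}a_j$ and $x_0=z_0=y$.
> 2. If $K\le2$, set $\gamma=1$. Otherwise set $K'=K^{\alpha^2}$, $c=K'/(2K)$ and $\gamma=kc$. Let $B=\lceil2\nu/(\gamma\epsilon)\rceil$, or $B=1$ if $\nu=0$.
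> 3. For $i=1,\dots,k$:
>    - Set $w_i=(A_{i-1}x_{i-1}+a_iz_{i-1})/A_i$.
>    - Let $\bar G_i$ be the average of $B$ oracle answers at $w_i$, and set $v_i=\bar G_i+g+2\lambda(w_i-y)$.
>    - If $K\le2$, set $p_i=z_i=\Pi_{\mathcal X}(z_{i-1}-a_iv_i/(2\lambda))$.
>    - If $K>2$, set $(p_i,z_i)=\mathrm{Step}(z_{i-1},\,a_iv_i/c,\,K',\,\epsilon/(2\gamma))$.
>    - Set $x_i=(A_{i-1}x_{i-1}+a_ip_i)/A_i$.
>
> **Output:** $p=x_k$ and $q=\frac12\big(z_k+\sum_ia_iw_i\big)$.

The guarantee has the form of the inequality satisfied by an exact proximal step, which is what allows the recursion.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, the outputs of Algorithm 1 lie in $\mathcal X$ and satisfy*

$$\mathbb E\big[\delta(p)+\langle g,p-x^*\rangle+\lambda|p-y|^2+2\lambda|q-x^*|^2\big]\le2\lambda|y-x^*|^2+\epsilon.\tag{4.1}$$

### 4.2 Convergence Rate

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold, $y_0\in\mathcal X$, $\delta(y_0)\le\Delta$ and $\epsilon\le\Delta/2$. For $t=1,\dots,\lceil\log_2(\Delta/\epsilon)\rceil$, let $y_t$ be the first output of $\mathrm{Step}(y_{t-1},0,16\kappa,2^{-t-1}\Delta)$. The last point has expected gap at most $\epsilon$, and the number of oracle calls is at most*

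$$C\Big(\kappa^{0.81}\log\frac\Delta\epsilon+\kappa^\alpha\log^4(2\kappa)\,\frac{\nu}{\epsilon}\Big).$$

**Remark 4.3.** Up to constants, the coefficient $\Lambda(K)$ of $\nu/\epsilon$ obeys $\Lambda(K)=K/K'+K'\Lambda(K')$. With the best $K'$, an inner exponent $\beta$ becomes $(1+\beta)/(2+\beta)$. Starting from (1.3), this gives $1,\frac23,\frac58,\frac{13}{21},\dots$, which converges to $\alpha$.

*Proof of Proposition 4.1.* We use induction on the depth of the recursion. Since $A_k=1$, all iterates are convex combinations of points of $\mathcal X$. Let $\Phi(x)=f(x)+\langle g,x\rangle+\lambda|x-y|^2$, which is $3L$-smooth and $2\lambda$-strongly convex in $|\cdot|$. Define the Lyapunov function

$$\mathcal E_i=A_i\big(\Phi(x_i)-\Phi(x^*)\big)+\lambda|z_i-x^*|^2+\lambda\sum_{j\le i}a_j|w_j-x^*|^2.$$

We have $x_i-w_i=(a_i/A_i)(p_i-z_{i-1})$ and $3La_i^2/(2A_i)\le6L/k^2\le\lambda/2$. Linearize $\Phi$ at $w_i$. Use smoothness at $x_i$, convexity at $x_{i-1}$ and strong convexity at $x^*$ to get

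$$
\begin{aligned}
A_i\Phi(x_i)\le{}&A_{i-1}\Phi(x_{i-1})+a_i\big(\Phi(x^*)-\lambda|w_i-x^*|^2\big)\\
&+a_i\langle v_i-\bar\xi_i,p_i-x^*\rangle+\tfrac\lambda2|p_i-z_{i-1}|^2,
\end{aligned}\tag{4.2}
$$

where $\bar\xi_i=\bar G_i-\nabla f(w_i)$. Note also that $\sum_ia_i^2\le a_k\le2/k$.

*Case $K\le2$.* The projection satisfies
$$a_i\langle v_i,p_i-x^*\rangle+\lambda|p_i-z_{i-1}|^2+\lambda|z_i-x^*|^2\le\lambda|z_{i-1}-x^*|^2.$$
Combine this with (4.2) and $\mathbb E\langle\bar\xi_i,z_{i-1}-x^*\rangle=0$. Then
$$\mathbb E[\mathcal E_i-\mathcal E_{i-1}]\le\mathbb E\big[-a_i\langle\bar\xi_i,p_i-z_{i-1}\rangle-\tfrac\lambda2|p_i-z_{i-1}|^2\big]\le\frac{a_i^2L\nu}{2\lambda B}.$$
The sum over $i$ is at most $K\nu/(kB)\le\epsilon$.

*Case $K>2$.* Apply (4.1) to the inner call, conditionally on its input, and multiply by $c$. Since $cL/K'=\lambda/2$,
$$\mathbb E\big[a_i\langle v_i,p_i-x^*\rangle+c\,\delta(p_i)+\tfrac\lambda2|p_i-z_{i-1}|^2+\lambda|z_i-x^*|^2\big]\le\lambda\,\mathbb E|z_{i-1}-x^*|^2+\frac\epsilon{2k}.$$
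Together with (4.2) and Proposition 3.3, this gives

$$
\begin{aligned}
\mathbb E[\mathcal E_i-\mathcal E_{i-1}]&\le\mathbb E\big[-a_i\langle\bar\xi_i,p_i-x^*\rangle-c\,\delta(p_i)\big]+\frac\epsilon{2k}\\
&\le c\,\mathbb E\,\Psi(-a_i\bar\xi_i/c)+\frac\epsilon{2k}\ \le\ \frac{a_i^2\nu}{2cB}+\frac\epsilon{2k}.
\end{aligned}
$$

The second inequality holds pointwise, so it does not matter that $p_i$ depends on $\bar\xi_i$. The sum over $i$ is at most $\nu/(\gamma B)+\epsilon/2\le\epsilon$.

In both cases $\mathbb E\,\mathcal E_k\le\lambda|y-x^*|^2+\epsilon$. By convexity, the last two terms of $\mathcal E_k$ add up to at least $2\lambda|q-x^*|^2$. Expanding $\Phi$ gives (4.1). □

*Proof of Theorem 4.2.* With $\lambda=\mu/16$, inequality (4.1) gives $\mathbb E\,\delta(y_t)\le\frac14\mathbb E\,\delta(y_{t-1})+2^{-t-1}\Delta$. Hence $\mathbb E\,\delta(y_t)\le2^{-t}\Delta$.

One call of Algorithm 1 costs at most $U(K)+\Lambda(K)\nu/\epsilon$ queries, where we may take $U=6$ and $\Lambda=12$ for $K\le2$. For $K>2$ we have $k\le5\sqrt K$, so
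$$U(K)=k(1+U(K')),\qquad \Lambda(K)=\frac{2k}\gamma+2k\gamma\,\Lambda(K')\le\frac{4K}{K'}+25K'\Lambda(K').$$
By (1.4), $K/K'=K'^{\,1+\alpha}=K^\alpha$. Thus $\Lambda(K)/K^\alpha\le4+25\,\Lambda(K')/K'^{\,\alpha}$.

The depth of the recursion is at most $J=1+(\ln\log_2K)/\ln(\alpha^{-2})$, and $\ln(\alpha^{-2})>0.96$. Therefore
$$\Lambda(K)\le C\,25^JK^\alpha\le CK^\alpha\log^4K,\qquad U(K)\le C\,6^JK^{1/(2-2\alpha^2)}\le CK^{0.81}.$$
Summing over $t$ completes the proof. □

## 5 THE MATCHING LOWER BOUND

**Theorem 5.1.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $0<\epsilon\le\min\{\Delta,\nu\}/(8\kappa)$. Then there is a space $\mathcal X$ of matrices, normed by a multiple of the spectral norm, in which the following holds. For every randomized method with budget*

$$T\le\frac{c_0\,\kappa^\alpha}{\log^{10}\kappa}\cdot\frac\nu\epsilon,$$

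*some function and oracle satisfy Assumptions 3.1 and 3.2 and $\delta(0)\le\Delta$, and the output of the method has expected gap greater than $\epsilon$. The dimension of $\mathcal X$ is polynomial in $\kappa$ and $\log(\nu/\epsilon)$.*

**Remark 5.2.** Fix $\mu,L,\Delta$ and $\sigma>0$, with $\kappa\ge\kappa_0$. Let $T^*(\epsilon)$ be the optimal budget in the worst case over norms and dimensions. For all sufficiently small $\epsilon$, Theorems 4.2 and 5.1 give
$$c_0\,\kappa^\alpha\log^{-10}\kappa\ \le\ \epsilon\,T^*(\epsilon)/\nu\ \le\ C\kappa^\alpha\log^4\kappa.$$

The hard function has the same shape as the algorithm. It is a chain of stages, and each stage contains $r$ parallel copies of a smaller hard function. The next stage stays invisible until more than half of these copies are solved.

### 5.1 A Gated Spring

Strong convexity needs couplings $(a-b)^2$ between distant points of the chain. Such a spring would reveal $b$ as soon as $a$ moves. We cancel this leak while keeping the curvature.

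Fix integers $\ell,r\ge1$. The variables are $a$, $b$ and $o_{ik}$ for $0\le i<\ell$ and $1\le k\le r$. With $\theta_i=\frac12-\frac i{4\ell}$, define

$$
\begin{aligned}
\Gamma&=\min_{z\in\mathbb R}\Big\{z^2+\frac{4\ell}r\sum_{i,k}(\theta_ia-o_{ik}-z)_+^2\Big\},\\
\rho&=\big(\Gamma+3(b-2a)_+^2+2(-b-3a)_+^2\big)^{1/2},\\
V_{\ell,r}&=(a-b)^2+(18\rho+b-2a)_+^2+(18\rho-b-3a)_+^2.
\end{aligned}\tag{5.1}
$$

This term assigns *mass* $\ell^2$ to $a$, mass $1$ to $b$, and mass $\ell/r$ to each $o_{ik}$.

**Lemma 5.3.** *Let $V=V_{\ell,r}$, and let $m_v$ be the mass of the variable $v$.*

*(a) The function $V-(a-b)^2$ is convex and nonnegative, and $V$ vanishes at $\mathbf 0$ and at $\mathbf 1$.*

*(b) We have $V''(h)\le C\sum_vm_vh_v^2$. Moreover $|\partial_vV|\le Cm_v$ when all variables lie in $[-4,4]$.*

*(c) Let $0\le t<\ell$. Suppose that $b=0$, that $o_{ik}=0$ for all $i>t$, and that $o_{tk}=0$ for at least $r/2$ indices $k$. Then $\partial_bV=0$, and $\partial_{o_{ik}}V=0$ for all $i>t$. If $o_{tk}=0$, then $|\partial_{o_{tk}}V|\le C|a|/r$.*

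### 5.2 The Recursive Hard Function

**Parameters.** Let $n$ be a large real number. Set $n_J=n$ and $n_{j-1}=n_j^{\alpha^2}$, where $J$ is chosen so that $n_1\in[2,8)$. Let $r_j=\lceil n_j^{\alpha^3}\rceil$, and let $N_j$ be the power of two in $[32n_j,64n_j)$. Then $r_1=2$ and $J\le1+(\ln\log_2n)/0.96$. By (1.4),

$$r_jn_{j-1}^2\le2n_j,\qquad r_{j+1}^2/r_j\le4n_j\le N_j/2,\qquad N_Jr_J\ge32n^{2\alpha}.\tag{5.2}$$

**Devices.** A device has an external input, a set of its own variables, an output among these variables, and an energy.

- A level-0 device with input $y$ has one variable $o$, which is its output. Its energy is $(y-o)^2$, and this term assigns mass $1$ to each of $y$ and $o$.
- A level-$j$ device with input $y_0$ has variables $y_1,\dots,y_{N_j}$ and output $y_{N_j}$. For $0\le i<N_j$, its *stage* $i$ consists of $r_j$ disjoint copies of the level-$(j-1)$ device, all with input $y_i$. The variables of these copies also belong to the device. Their outputs are called *level-$j$ ports*.

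The energy of a level-$j$ device is the sum of the energies of its copies, plus one term $V_{\ell,r_j}$ for each dyadic interval $[l,l+\ell]\subseteq[0,N_j]$ with $\ell\ge1$. In that term $a=y_l$, $b=y_{l+\ell}$, and $o_{ik}$ is the output of copy $k$ in stage $l+i$.

Let $\phi(u)$ be the energy of the level-$J$ device with its input fixed at $1$. From now on, $m_v$ is the total mass assigned to the variable $v$, rounded up to an integer, and $M=\sum_vm_v$.

**Closed sets.** These describe what a method may have discovered. At level 0, both subsets of $\{o\}$ are closed. At level $j$, a set $S$ of variables is *closed* if it is the full set, or if there is a *current stage* $t<N_j$ such that:

1. $S$ contains $y_1,\dots,y_t$ and all variables of the stages before $t$.
2. $S$ contains no $y_i$ with $i>t$ and no variable of the stages after $t$.
3. The restriction of $S$ to each copy in stage $t$ is closed, and at least $r_j/2$ of these copies are *incomplete*, meaning not contained in $S$.

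A closed set that is not full omits the output. The *exposed set* $E(S)$ consists of the outputs of the incomplete copies in the current stage, together with the exposed sets of those copies. It is empty at level 0 and when $S$ is full. Put $P_j=\prod_{i>j}r_i$. In the level-$J$ device, $E(S)$ contains at most $r_jP_j$ ports of level $j$.

**Lemma 5.4.** *Let $D=1+\sum_j\log_2N_j$, so that $D\le C\log n$. For an absolute constant $C_1\ge2$, the following hold.*

*(a) We have $\phi\ge0$, $\phi(\mathbf 1)=0$ and $\frac2D\|h\|_\infty^2\le\phi''(h)\le C_1\sum_vm_vh_v^2$. Also $|\partial_v\phi(u)|\le C_1m_v$ when $\|u\|_\infty\le4$.*

*(b) The total mass satisfies $n^2\le M\le Cn^2\log^6n$.*

*(c) Intersections of closed sets are closed. If $S\subseteq S'$ are closed, then $E(S)\subseteq S'\cup E(S')$.*

*(d) Suppose $S$ is closed, $u$ vanishes off $S$, and $\|u\|_\infty\le3$. Then $\partial_v\phi(u)=0$ for $v\notin S\cup E(S)$. For each level-$j$ port $e\in E(S)$, we have $|\partial_e\phi(u)|\le C(\log n)/r_j$.*

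### 5.3 The Speed of Discovery

Let $s\ge n$ and $\pi_j=P_j/(r_js)$. Since $P_1\le2^Jn^{\alpha^2}$, for large $n$ we have

$$JP_1^2\le s\quad\text{and}\quad\pi_j\le1.\tag{5.3}$$

In each round, every level-$j$ port *fires* independently with probability $\pi_j$. Starting from $S_0=\emptyset$, we update a closed set once per round by the following recursive rule.

- Each incomplete copy in the current stage is made complete if its output fired. Otherwise it is updated by this same rule, or left unchanged if it has level 0.
- If fewer than half of the copies in the current stage $t$ remain incomplete, all of that stage and $y_{t+1}$ are added.

The sets $S_0\subseteq S_1\subseteq\cdots$ are closed. Each $S_i$ contains the ports of $E(S_{i-1})$ that fired in round $i$.

**Lemma 5.5.** *If $T\le n^{2\alpha}s$, then $S_T$ is full with probability at most $1/16$.*

Appendix A hides each variable in a random direction. It then builds an oracle that, with constant probability, allows no method to discover directions faster than this process does.

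## 6 CONCLUSIONS

Under Euclidean smoothness and strong convexity in a general norm, not knowing the curvature multiplies the worst-case noise term by $\kappa^{(\sqrt5-1)/2}$, up to powers of $\log\kappa$. A recursive hybrid discretization attains this factor, and no randomized method has a smaller exponent.

We have not shown that the noise-free term of Theorem 4.2 is the best one compatible with this noise term. Also, the hard oracle makes rare, large, state-dependent errors. The exponent for additive Gaussian noise may be smaller, and we leave it open.

## A Proof of Theorem 5.1

Throughout, $n$ exceeds an absolute constant and $s\ge n$. Both are chosen in Section A.4.

### A.1 The Objective

**Saturation.** Let $\chi$ be the odd $C^1$ function with $\chi(t)=t$ for $|t|\le2$ and $\chi'(t)=(4-|t|)_+/2$ otherwise. Then $|\chi|\le3$, $|\chi'|\le1$ and $|\chi''|\le1/2$. Applying $\chi$ coordinatewise, set

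$$\tilde\phi(u)=\phi(\chi(u))+C_1\sum_vm_v(|u_v|-2)_+^2,\qquad g(u)=\tilde\phi(u)-C_1\sum_vm_vu_v^2.$$

The chain rule gives
$$\tilde\phi''(h)=\phi''\big((\chi'(u_v)h_v)_v\big)+\sum_{v:\,|u_v|>2}\big(\chi''(u_v)\,\partial_v\phi+2C_1m_v\big)h_v^2.$$
By Lemma 5.4(a), each coefficient in the last sum lies in $[\frac32C_1m_v,\frac52C_1m_v]$. Hence

$$\frac2D\|h\|_\infty^2\le\tilde\phi''(h)\le4C_1\sum_vm_vh_v^2,\qquad|\partial_vg|\le5C_1m_v.\tag{A.1}$$

To justify the chain rule, first mollify $\phi$. This preserves the bounds we used, and the resulting Bregman inequalities pass to the limit.

Since $\chi(0)=0$ and $\chi'(0)=1$, the conclusions of Lemma 5.4(d) hold for $g$ at every $u$ that vanishes off $S$, however large $u$ is.

**Embedding.** Let $q=\lceil8M^8\log(64M^2s)\rceil$, and consider $M\times Mq$ matrices. Give each variable $v$ its own $m_v$ rows, and give each row its own $q$ columns. Let $W_v$ have independent uniform entries $\pm q^{-1/2}$ where a row of $v$ meets that row's columns, and zeros elsewhere. The matrices $W_v$ are independent and mutually orthogonal, and

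$$|W_v|^2=\|W_v\|_{\rm nuc}=m_v,\qquad\Big\|\sum_vh_vW_v\Big\|_{\rm op}=\|h\|_\infty.$$

Put $u_v(X)=\langle W_v,X\rangle/m_v$ and $X^\perp=X-\sum_vu_v(X)W_v$. Let $\tilde g(X)=g(u(X))$ and
$$f_1(X)=C_1|X|^2+\tilde g(X)=C_1|X^\perp|^2+\tilde\phi(u(X)).$$
Since $\|H\|_{\rm op}\le|H^\perp|+\|u(H)\|_\infty$, the bounds (A.1) give

$$\frac1D\|H\|_{\rm op}^2\le f_1''(H)\le4C_1|H|^2.\tag{A.2}$$

They also show that $|\nabla\tilde g|\le C\sqrt M$ and that $\nabla\tilde g$ is $C$-Lipschitz in $|\cdot|$. By Lemma 5.4(a), $0\le\tilde g(0)\le C_1M/2$.

**Cutoff.** Let $R=M^2$. Fix a smooth radial function $\zeta$ with values in $[0,1]$ that equals $1$ for $|X|\le R$ and $0$ for $|X|\ge2R$. Choose it so that $|\nabla\zeta|\le C/R$ and $|\zeta''(H)|\le C|H|^2/R^2$. Define

$$f_0(X)=C_1|X|^2+\zeta(X)\,\tilde g(X).$$

Up to terms containing derivatives of $\zeta$, the form $f_0''(H)$ is a convex combination of $f_1''(H)$ and $2C_1|H|^2$. Both satisfy (A.2). On the support of $\zeta$ we have $|\tilde g|\le C\sqrt MR$, so the remaining terms have absolute value at most
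$$C\sqrt M\,|H|^2/R\le CM^{-1/2}\|H\|_{\rm op}^2.$$

For large $n$, the function $f_0$ is therefore $\mu_0$-strongly convex in $\|\cdot\|_{\rm op}$ and $L_0$-smooth in $|\cdot|$, where $\mu_0=1/(2D)$ and $L_0=5C_1$. Its gradient vanishes at $X^*=\sum_vW_v$, and $f_0(X^*)=0$.

Let "out" denote the output variable of the level-$J$ device. If $|u_{\rm out}(X)|\le1/2$ or $|X|\ge2R$, then $\|X-X^*\|_{\rm op}\ge1/2$, and so

$$f_0(X)\ge\mu_0/8.\tag{A.3}$$

### A.2 The Oracle

Let $\eta=M^{-2}$. For a query $X$, let $S=S(X)$ be the smallest closed set that contains $\{v:|u_v(X)|>\eta\}$. It exists by Lemma 5.4(c). Let $\hat u$ equal $u(X)$ on $S$ and zero elsewhere, and write $g_v=\partial_vg(\hat u)$. Define

$$Y_0=2C_1X+g(\hat u)\nabla\zeta(X)+\zeta(X)\sum_{v\in S}\frac{g_vW_v}{m_v},\qquad Y_e=\zeta(X)\frac{g_eW_e}{m_e}\quad(e\in E(S)).$$

Let $Y_*=\nabla f_0(X)-Y_0-\sum_eY_e$ be the remainder.

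Let $Z_e$ indicate that port $e$ fires, and let $\pi_e$ be its firing probability. Let $Z_*$ be an independent Bernoulli variable with mean $\pi_*=1/(16Ms)$. The oracle returns

$$G(X)=Y_0+\sum_{e\in E(S)}\frac{Z_e}{\pi_e}Y_e+\frac{Z_*}{\pi_*}Y_*.\tag{A.4}$$

This is unbiased, and it remains to bound its variance.

Put $\hat X=X^\perp+\sum_v\hat u_vW_v$, so that $|X-\hat X|\le\eta\sqrt M$. Since $g_v=0$ off $S\cup E(S)$,
$$Y_*=\zeta(X)\big(\nabla\tilde g(X)-\nabla\tilde g(\hat X)\big)+\big(\tilde g(X)-\tilde g(\hat X)\big)\nabla\zeta(X).$$
Thus $\|Y_*\|_{\rm nuc}\le\sqrt M|Y_*|\le CM\eta$, and $\|Y_*\|_{\rm nuc}^2/\pi_*\le Cs$.

Next, $\|Y_e\|_{\rm nuc}\le|g_e|$. At level $j$ there are at most $r_jP_j$ exposed ports, each with $|g_e|\le C(\log n)/r_j$. Therefore
$$\sum_e|g_e|\le CJP_1\log n,\qquad\sum_e\frac{g_e^2}{\pi_e}\le C\log^2n\sum_j\frac{r_jP_j}{r_j^2}\cdot\frac{r_js}{P_j}=CJs\log^2n.$$
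By independence,
$$\mathbb E\Big(\sum_e|g_e|\,|Z_e/\pi_e-1|\Big)^2\le\Big(2\sum_e|g_e|\Big)^2+\sum_e\frac{g_e^2}{\pi_e}.$$
With (5.3), we conclude that for every $X$ and every choice of the signs in the $W_v$,

$$\mathbb E\|G(X)-\nabla f_0(X)\|_{\rm nuc}^2\le\sigma_0^2:=Cs\log^3n.\tag{A.5}$$

### A.3 No Method Outruns the Discovery Process

Fix a method with budget $T\le n^{2\alpha}s\le Ms$. We may assume it makes exactly $T$ queries, and we regard its output as query $T+1$. Use the same variables $Z_e$ in the oracle and in the process $(S_i)$ of Section 5.3.

Consider a *simulated* run in which query $X_i$ is answered by (A.4) with two changes. First, $Z_*$ is set to zero. Second, $S(X_i)$ is replaced by the smallest closed set that contains $\{v\in S_{i-1}:|u_v(X_i)|>\eta\}$.

This set lies in $S_{i-1}$. By Lemma 5.4(c), each of its exposed ports that fires lies in $S_i$. So the simulated answer involves only the matrices $W_v$ with $v\in S_i$.

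Condition on all the $Z_e$ and on the randomness of the method. The sets $S_i$ are then fixed, and by induction the simulated query $X_i$ is a function of $(W_v)_{v\in S_{i-1}}$. For $v\notin S_{i-1}$, Hoeffding's inequality gives
$$\mathbb P\big(|X_i|\le2R\text{ and }|u_v(X_i)|>\eta\big)\le2\exp\Big(-\frac{\eta^2q}{8R^2}\Big)\le\frac1{32M^2s}.$$

There are at most $2M^2s$ pairs $(i,v)$. Each of the following events thus has probability at most $1/16$:

- The event just displayed occurs for some pair $(i,v)$.
- Some $Z_*$ equals one in the first $T$ rounds.
- The set $S_T$ is full (Lemma 5.5).

Outside these events, the real and simulated runs agree, by induction on $i$. Indeed, if $|X_i|\ge2R$, both answers equal $2C_1X_i$. Otherwise both use the same closed set.

Outside these events we also have $\mathrm{out}\notin S_T$, so (A.3) applies to the output. Its expected gap is at least $\frac{13}{16}\cdot\frac{\mu_0}8$, which exceeds $\epsilon_0:=\mu_0/16$. This holds on average over the $W_v$, and hence for some fixed choice of them.

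### A.4 Scaling

Use the norm $\|X\|=\sqrt M\|X\|_{\rm op}\ge|X|$. In this norm the condition number of $f_0$ is $L_0M/\mu_0\le Cn^2\log^7n$. Its initial gap is at most $L_0M/2$, and its noise parameter is $\nu_0=\sigma_0^2/\mu_0$. By (A.5), $\nu_0/\epsilon_0\le Cs\log^5n$.

For a large absolute constant $C_2$, choose
$$n^2=\frac{\kappa}{C_2\log^7\kappa},\qquad s=\frac{\nu}{C_2\,\epsilon\log^5\kappa}.$$
Then $L_0M/\mu_0\le\kappa$ and $\nu_0/\epsilon_0\le\nu/\epsilon$. Also $f_0(0)/\epsilon_0\le8\kappa\le\Delta/\epsilon$. Since $\nu/\epsilon\ge8\kappa$, we have $s\ge n$ once $\kappa_0$ is large enough.

Finally, set $f(X)=(\epsilon/\epsilon_0)f_0(\omega X)$, with $\omega>0$ chosen so that the strong convexity constant in $\|\cdot\|$ becomes $\mu$. Rescale the oracle accordingly. This leaves the condition number unchanged, and it multiplies all gaps and $\nu_0$ by $\epsilon/\epsilon_0$.

Assumptions 3.1 and 3.2 therefore hold, and $\delta(0)\le\Delta$. Every method with $T\le n^{2\alpha}s$ has expected gap above $\epsilon$ on one of these instances. Since $7\alpha+5<10$, the theorem follows. □

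## B Technical Lemmas

*Proof of Lemma 5.3.* (a) The function $\rho^2$ is nonnegative, convex and positively homogeneous of degree two. So $\rho$ is the gauge of a convex set, and is convex. Put
$$H_1=(18\rho+b-2a)_+,\qquad H_2=(18\rho-b-3a)_+,\qquad F=H_1^2+H_2^2.$$
Then $F=V-(a-b)^2$ is convex and nonnegative. At $\mathbf 0$ and at $\mathbf 1$ we have $\rho=H_1=H_2=0$.

(b) The minimizer $z$ in (5.1) satisfies

$$z=\frac{4\ell}r\sum_{i,k}(\theta_ia-o_{ik}-z)_+\ge0.\tag{B.1}$$

Holding $z$ fixed gives a quadratic upper bound for the convex function $\Gamma$ at each point. So $\Gamma$ has a Lipschitz gradient, with
$$\partial_{o_{ik}}\Gamma=-\frac{8\ell}r(\theta_ia-o_{ik}-z)_+,\qquad\partial_a\Gamma=-\sum_{i,k}\theta_i\,\partial_{o_{ik}}\Gamma.$$
The same upper bound gives
$$(\rho^2)''(h)\le\frac{8\ell}r\sum_{i,k}(\theta_ih_a-h_{o_{ik}})^2+C(h_a^2+h_b^2)\le C\sum_vm_vh_v^2.$$

On $\{\rho>0\}$ we have $(\rho^2)''(h)=2\rho\,\rho''(h)+2\langle\nabla\rho,h\rangle^2$, and both terms are nonnegative. The definition of $\rho$ gives $H_1,H_2\le19\rho$. Hence, on this set,
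$$F''(h)\le C\big(\rho\,\rho''(h)+\langle\nabla\rho,h\rangle^2+h_a^2+h_b^2\big)\le C\sum_vm_vh_v^2.$$
On the closed convex set $\{\rho=0\}$, the bound $0\le F\le C\rho^2$ shows that $F$ and its gradient vanish. So $F$ is $C^1$ and the curvature bound holds globally.

Where $\rho>0$,

$$\nabla F=\frac{18(H_1+H_2)}\rho\,\nabla(\rho^2)+2H_1\nabla(b-2a)+2H_2\nabla(-b-3a),\tag{B.2}$$

and the first coefficient is at most $684$. On the box $[-4,4]$ we have $(\theta_ia-o_{ik}-z)_+\le6$. Taking $z=6$ in (5.1) shows that $\rho\le C$ there. The formulas for $\nabla\Gamma$ now give $|\partial_vV|\le Cm_v$.

(c) Suppose first that $a>0$. By (B.1), $z\ge2\ell(\theta_ta-z)$, so
$$\theta_ta-z\le\frac{\theta_ta}{2\ell+1}\le\frac a{4\ell}.$$
Thus $\theta_ia\le z$ for all $i>t$, and the corresponding derivatives of $\Gamma$ vanish. If $o_{tk}=0$, then $|\partial_{o_{tk}}\Gamma|\le2a/r$. Moreover,
$$\Gamma\ge\min_z\{z^2+(\theta_ta-z)_+^2\}\ge a^2/32.$$

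If $a\le0$, all the derivatives of $\Gamma$ just considered vanish because $z\ge0$, and $\rho^2\ge30a^2$. So $\rho\ge|a|/6$ in both cases.

If $\rho=0$, then $a=b=0$ and $\nabla V=0$. Otherwise (B.2) proves the claims about the $o_{ik}$. For $b$, note that
$$\partial_b(\rho^2)=6(-2a)_+-4(-3a)_+=0,\qquad H_1=18\rho-2a,\qquad H_2=18\rho-3a.$$
Therefore $\partial_bV=-2a+2H_1-2H_2=0$. □

*Proof of Lemma 5.4.* (a) Every term of $\phi$ is nonnegative and vanishes at $\mathbf 1$. The upper bounds follow by summing Lemma 5.3(b) and the corresponding bounds for the level-0 terms.

Each term is a spring, $(a-b)^2$ or $(y-o)^2$, plus a convex function. The binary expansion of $i$ joins $y_i$ to the input of its level-$j$ device by at most $\log_2N_j$ springs. So every variable is joined to the fixed input by at most $D$ springs. The Cauchy–Schwarz inequality along this path gives the lower bound.

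(b) The longest interval at level $J$ assigns total mass $N_J^2\ge n^2$ to its ports. For the upper bound, let $M_j$ be the total mass assigned by the terms of a level-$j$ device, so that $M_0=2$. A term of length $\ell$ assigns at most $3\ell^2$, and $\sum\ell^2\le2N_j^2$ over the dyadic intervals. Hence
$$M_j\le N_jr_jM_{j-1}+6N_j^2.$$
By (5.2), $M_j/n_j^2\le128\,M_{j-1}/n_{j-1}^2+C$. Thus $M_J\le C\,128^Jn^2\le Cn^2\log^6n$. Every variable has mass at least one before rounding, so $M\le2M_J$.

(c) We use induction on the level, and regard the full set as having current stage $N_j$. If two closed sets have different current stages, then the earlier set and its exposed set both lie in the later set.

If the current stages agree, the intersection is closed on each copy by induction, and it has at least as many incomplete copies as either set. Suppose also that $S\subseteq S'$, and take a copy that is incomplete in $S$. Either it lies in $S'$, or its output is in $E(S')$ and induction applies to it.

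(d) We use induction on the level, allowing any input in $[-3,3]$. There is nothing to prove if $S$ is full. Otherwise let $t$ be the current stage. The terms of the energy fall into four groups.

- Copies in stages before $t$, and intervals with $l+\ell\le t$, involve only the input and variables of $S$.
- Copies in stages after $t$, and intervals with $l>t$, have all their arguments equal to zero. Their gradients vanish.
- There are $1+\log_2N_j$ intervals with $l\le t<l+\ell$, and Lemma 5.3(c) applies to each. Outside $S$, they act only on the outputs of the incomplete copies in stage $t$, and each contributes at most $C/r_j$.
- Complete copies in stage $t$ involve only the input and variables of $S$. If $j\ge2$, induction applies to each incomplete copy, and in particular the copy contributes nothing at its own output. If $j=1$, it contributes at most $6=12/r_1$ there.

Adding these contributions proves the claim. □

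*Proof of Lemma 5.5.* Let $\tau_j$ be the number of rounds that a level-$j$ device, started empty, needs to become full under its own update rule. Thus $\tau_0=\infty$. Put $t_{j-1}=1/(16\pi_j)$ for $1\le j\le J$, and $t_J=N_Jt_{J-1}/2$. By (5.2),
$$\frac{t_j}{t_{j-1}}=\frac{r_{j+1}^2}{r_j}\le\frac{N_j}2\quad(j<J),\qquad t_J=\frac{N_Jr_Js}{32}\ge n^{2\alpha}s.$$

We show by induction that $\mathbb P(\tau_j\le t_j)\le1/16$. When a stage becomes current, all its copies are empty. A given copy is completed within $t_{j-1}$ rounds only if it finishes under its own rule or its output fires. This has probability at most $1/16+t_{j-1}\pi_j=1/8$.

The stage ends only when more than half of its copies are complete. By Markov's inequality, it ends within $t_{j-1}$ rounds with probability at most $1/4$.

Successive stages use fresh firing variables, so their durations are independent. If $\tau_j\le N_jt_{j-1}/2$, then at least $N_j/2$ stages last at most $t_{j-1}$ rounds. By Hoeffding's inequality, this has probability at most $e^{-N_j/8}\le1/16$. The case $j=J$ is the lemma. □
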